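\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{define}{Definition}
\newtheorem{cor}{Corollary}

\newcommand{\C}{\mathcal{C}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hP}{\hat{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\su}{\operatorname{sum}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Denoising Graphs with Arbitrarily Overlapping Clusters\\ via Spectral Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convex programs find disjoint planted clusters once they have order $\sqrt n$ nodes. Oymak and Hassibi \cite{OH} pointed out that when $t$ clusters overlap, the matrix these programs look for can have rank $2^t-1$, and they asked for an alternative. We give one that assumes nothing about the overlaps. In our model, two nodes are joined with probability equal to the largest density among the clusters they share, or with a background probability if they share none. Knowing none of the parameters, a polynomial time algorithm estimates the edge probabilities, and hence the region covered by the clusters, with total error $O(\sqrt n\,N)$. Here $N\geq\sqrt n\log n$ is the sum of the cluster sizes. Under the planted clique hypothesis this rate is optimal up to a constant. The method extends to graphs of constant average degree. At the cost of one logarithm, it also allows each node its own affinity to each cluster, and so denoises every matrix of low max-times rank. We also show that, under a noisy parity hypothesis, adding edges inside overlapping clusters can make the problem intractable.
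\end{abstract}

\section{Introduction}
A standard way to find dense clusters in a graph is to look for a low rank matrix behind its adjacency matrix. If the clusters $\C_1,\dots,\C_t$ are disjoint, the indicator $\one_\Rr$ of the region $\Rr=\bigcup_i\C_i\times\C_i$ has rank $t$. Nuclear norm programs then recover it as soon as the clusters have order $\sqrt n$ nodes \cite{AV,OH,CSX}.

Clusters in real networks overlap, and then this reasoning breaks down. Take the nodes to be the subsets of $[t]$, and let $\C_i$ consist of the subsets containing $i$. Then $\one_\Rr$ is the all ones matrix minus $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)^{\otimes t}$. It has rank $2^t-1$ and nuclear norm at least $n((\sqrt5/2)^t-1)$. So guarantees based on either quantity, including those for singular value thresholding \cite{Cha}, deteriorate exponentially in $t$. Oymak and Hassibi \cite{OH} identified this obstacle and asked for an approach that avoids it. They also asked about very sparse graphs.

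Later work treats overlaps by restricting them. Abbe and Sandon \cite{AS} fix $t$ and regard the $2^t$ membership patterns as disjoint blocks. The mixed membership algorithms of \cite{AGHK,HS} use random memberships and an expected adjacency matrix of low rank. G\"obel, Ruff and Schiller \cite{GRS} recover overlapping cliques of size $\gg\sqrt{n\log n}$ placed at random. The model closest to ours is that of Arora, Ge, Sachdeva and Schoenebeck \cite{AGSS}. Their clusters are not random, but each node lies in few clusters, the clusters account for a constant fraction of its edges, and a gap separates members from nonmembers. Methods for nonlinear matrix completion \cite{DPBW,GBW} assume that the edge probabilities are a regular monotone function of one low rank matrix.

In this paper the clusters are arbitrary subsets with arbitrary unknown densities. A node or a pair may lie in any number of them. The list of clusters is then not identifiable, since a cluster contained in a denser one leaves no trace. We therefore estimate the matrix $P$ of edge probabilities, and the region $\Rr$, which is the target of the programs in \cite{OH}. We show that the best error achievable in polynomial time has order
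\begin{equation}\label{rate}
\sqrt n\,\sum_{i=1}^t|\C_i| ,
\end{equation}
where the lower bound assumes hardness of planted clique. Each membership of a node in a cluster costs $O(\sqrt n)$ errors, however the clusters intersect. Equivalently, a cluster of size $k$ contains about $k^2/2$ pairs and costs $O(k\sqrt n)$ errors. This is the form that the $\sqrt n$ threshold takes under arbitrary overlaps.

Borrowing the terms of \cite{OH}, we analyze a ``blind approach'' and an ``intelligent approach''. The blind approach is the main one. It does not fit a low rank matrix. It forecasts each entry of the adjacency matrix before reading it, so that the residual matrix stays small in spectral norm even after its entries are weighted by functions of the forecasts. We call this property spectral calibration. A short certificate shows that it implies (\ref{rate}). Fourier weights in the logarithm of the forecast extend the result to entrywise maxima of rank one matrices, known as low max-times or subtropical rank \cite{KM}. We know of no earlier polynomial time denoising guarantee for arbitrary matrices of this kind with error polynomial in the rank. The intelligent approach is a semidefinite program with a rank $t$ target. It is simpler, but needs a single known density.

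Several ingredients come from learning theory. The forecasting rule is that of online calibration and defensive forecasting \cite{Fos,VTS}, as used for multicalibration \cite{HKRR,GJNPR} and threshold calibration \cite{OKK}. Calibration was used to learn single index models in \cite{GGKS}. Our matrix exponential potential follows online matrix prediction \cite{HKS,FRS}. Our resolvent potential comes from spectral sparsification \cite{BSS,ALO} and removes a logarithm; for ordinary trace norm regret, a bound without logarithms appears in \cite{CS}. The loss in the semidefinite program is a form of the leaky loss for noisy halfspaces \cite{Byl,DGT}, and margins were used for binary matrix prediction in \cite{HPP}. Our second lower bound uses the correlation between parities and disjunctions, as in \cite{Fel,FK}.

\section{Basic Definitions and Notations}
The nodes are $[n]=\{1,\dots,n\}$ with $n\geq3$. Let $\Ee$ be the set of the $m=\binom n2$ unordered pairs of distinct nodes. For a symmetric matrix $X$ and $e=\{u,v\}$ we write $X_e=X_{uv}$, and
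\[
|X|_1=\sum_{e\in\Ee}|X_e|,\qquad \su(X)=\sum_{e\in\Ee}X_e .
\]
The spectral norm is $\|X\|$. The matrix $F_e$ has ones at $(u,v)$ and $(v,u)$ and zeros elsewhere. Thus $F_e^2$ is diagonal, with ones at $u$ and $v$. The indicator vector of a set $S$ is $\one_S$. Logarithms are natural unless a base is shown, and $C$ is an absolute constant that may change from line to line.

We observe an adjacency matrix $A$ whose entries $A_e$, $e\in\Ee$, are independent Bernoulli variables with means $P_e$. Both $A$ and $P$ have zero diagonal.

\begin{define}[Overlapping Cluster Model]\label{model}
Let $\C_1,\dots,\C_t$ be arbitrary subsets of $[n]$ with sizes $k_i$, and let $N=\sum_ik_i$ be their total size. Let $q\in[0,1]$, and let $a_i\in[0,1]^n$ be a vector of affinities supported on $\C_i$. The associated cluster matrix is
\begin{equation}\label{Q}
Q_{uv}=\max\Big\{q,\ \max_{i\leq t}a_{iu}a_{iv}\Big\}\qquad(u\neq v).
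\end{equation}
The clusters are called uniform, with densities $p_i$, if $a_i=\sqrt{p_i}\,\one_{\C_i}$ for all $i$. The graph follows the overlapping cluster model if $P=Q$.
\end{define}

For disjoint uniform clusters with $p_i>q$, this is the model of \cite{OH}. The affinities and the maximum are as in \cite{AGSS}, where the maximum is only a lower bound on the edge probability. From now on $\Rr\subseteq\Ee$ is the set of pairs contained in some cluster. We write $p_{min}=\min_ip_i$ and $k_{min}=\min_ik_i$.

Let $\rho\in[1/n,1]$ be a known upper bound on the entries of $P$. The choice $\rho=1$ is always allowed. The noise level of the graph is
\[
\sigma=\min\big\{\sqrt{\rho n},\ \sqrt{d\log n}\big\},\qquad\text{where}\quad d=\max\Big\{\log n,\ \max_u\sum_vP_{uv}\Big\}.
\]
In particular $\sigma\leq\sqrt n$. The algorithm is not told $d$.

\section{Proposed Methods}
\subsection{Blind Approach}\label{blind}
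The inputs are $A$ and $\rho$, and the output is an estimate $\hP$ of $P$.

\medskip\noindent{\bf Weights.} Let $h=\rho/n^2$. Forecasts lie in the grid $\Gamma=\{h,2h,\dots,\rho\}$. For $y\in[h,1]$ put $\ell(y)=\lceil n^2\log(1/y)\rceil$, and let $K=\ell(h)$ and $b=3K+1$. The family $\W$ consists of the following functions of $s\in\Gamma$, together with their negatives:
\[
\one\{s\leq\theta\}\quad(\theta\in\Gamma),\qquad \cos\frac{2\pi j\ell(s)}{b},\quad \sin\frac{2\pi j\ell(s)}{b}\quad(0\leq j<b).
\]
It has $O(n^2\log n)$ members and contains the constants $\pm1$.

\medskip\noindent{\bf Passes.} Order $\Ee$ uniformly at random and cut the list into parts of sizes $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$. Each part is processed from scratch in its own pass. At each step of a pass we take the next pair $e=\{u,v\}$, choose $\hP_e$, and only then read $A_e$.

\medskip\noindent{\bf Tests.} A pass maintains a collection of tests. A test has a weight $\phi\in\W$, a value $\Psi>0$, and a slope $\xi$ for the current pair. After $A_e$ is read, the test is updated with the weighted residual
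\[
g_e=\phi(\hP_e)(A_e-\hP_e)\in[-1,1].
\]
There are two kinds of tests.
\begin{itemize}
\item \emph{Exponential tests.} There is one for each $\phi\in\W$, each power of two $\eta\in[\frac1{4n},\frac12]$, and each of the three choices $B_e=F_e$, $B_e=F_e^2$ and $B_e=1$ (a $1\times1$ matrix). The state is a matrix $Y$, initially zero, and
\[
\Psi=\tr \exp(Y),\qquad \xi=\eta\tr(\exp(Y)B_e),\qquad Y\leftarrow Y+\eta g_eB_e-\eta^2g_e^2B_e^2 .
\]
\item \emph{Resolvent tests.} There is one for each $\phi\in\W$. The state is a symmetric $n\times n$ matrix $M$, initially zero. Let
\[
\Phi(M)=\min_{z>\lmax(M)}\big\{z+\rho\tr(zI-M)^{-1}\big\},
\]
and let $G=(zI-M)^{-1}$ at the unique minimizer. With $\gamma=24\sqrt n/m$, the value after $j$ steps of the pass is
\[
\Psi=\exp\big(\Phi(M)/\sqrt\rho-2\sqrt n-j\gamma\big).
\]
Call a node $u$ heavy if $(G^2)_{uu}>1/16$. If $e$ has a heavy endpoint, this test skips $e$: it sets $\xi=0$ and leaves $M$ unchanged. Otherwise
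\[
\xi=2\sqrt\rho\,(G^2)_{uv}\exp(-\gamma)\,\Psi,\qquad M\leftarrow M+g_eF_e .
\]
\end{itemize}

\noindent{\bf Forecast.} Let $\Sigma(s)$ be the sum of $\xi\,\phi(s)$ over all tests. If $\Sigma(h)\leq0$, set $\hP_e=h$. Otherwise, if $\Sigma(\rho)\geq0$, set $\hP_e=\rho$. In the remaining case there is $s\in\Gamma$ with $\Sigma(s)>0\geq\Sigma(s+h)$. Draw $\hP_e$ from $\{s,s+h\}$ with the probabilities that give $\Sigma(\hP_e)$ mean zero.

\medskip
There are $m$ steps and $O(n^2\log^2n)$ tests. A test needs one eigendecomposition and at most one convex minimization in one variable per step. We treat these standard numerical operations as exact. The running time is then polynomial in $n$ and does not depend on $t$.

\subsection{Intelligent Approach}
Suppose that the clusters are uniform with a common density $p>q$, and that $p$ and $q$ are known. The matrix
\[
L^0=\sum_{i=1}^t\one_{\C_i}\one_{\C_i}^T
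\]
has rank at most $t$ and trace $N$, whatever the overlaps. Its entries are at least $1$ on $\Rr$ and $0$ on $\Ee\setminus\Rr$. We use it as the target in place of $\one_\Rr$. This calls for a loss whose expectation on $\Rr$ is the same for all $L_e\geq1$:
\begin{align}
\label{sdp}&\min_L\ \lambda\tr L+\sum_{e\in\Ee}\Big[(p-A_e)L_e+\frac{p-q}{2}(1-L_e)_+\Big]\\
\nonumber&\text{subject to}\quad L\succeq0,\qquad L_e\geq0\ \text{ for all }e\in\Ee .
\end{align}
Given a minimizer $\hat L$, the output is $\hat\Rr=\{e:\hat L_e\geq1/2\}$.

\section{Main Results}
The first theorem covers the overlapping cluster model, where $Q=P$. It also allows extra edge probability on top of the model.

\begin{thm}[Main Result for Blind Approach]\label{main}
Let $P$ have entries in $[0,\rho]$, and let $\hP$ be the output of the blind approach. Let $Q$ be any cluster matrix (\ref{Q}) of total size $N$ with $Q_e\leq P_e$ for all $e$. If its clusters are uniform, then
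\begin{equation}\label{main1}
\E|\hP-P|_1\leq 2|P-Q|_1+C\sigma\big(N+\sqrt n\log n\big).
\end{equation}
For arbitrary affinities,
\begin{equation}\label{main2}
\E|\hP-P|_1\leq 2|P-Q|_1+C\sigma\big(N+\sqrt n\big)\log n .
\end{equation}
Moreover, if $S\subseteq[n]$ and $P_e\geq p$ for all pairs $e\subseteq S$, then
\begin{equation}\label{main3}
\E\sum_{e\subseteq S}(p-\hP_e)_+\leq C\sigma|S| .
\end{equation}
\end{thm}

The degrees need not grow with $n$. If $\rho=c/n$ with $c\geq1$, then $\sigma\leq\sqrt c$, so the theorem is informative at large constant degree.

\begin{cor}[Recovering the Region]\label{region}
In the overlapping cluster model with uniform clusters and $p_{min}>q$, let $\hat\Rr=\{e:\hP_e>(p_{min}+q)/2\}$. Then
\[
\E|\hat\Rr\,\triangle\,\Rr|\leq\frac{C\sigma(N+\sqrt n\log n)}{p_{min}-q}.
\]
For each $i$ with $k_i\geq2$, the expected fraction of the pairs of $\C_i$ missing from $\hat\Rr$ is at most $C\sigma/(k_i(p_i-q))$.
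\end{cor}

To compare with the disjoint case, let $\mu=\sum_i\binom{k_i}2/|\Rr|$ be the average number of clusters containing a pair of $\Rr$. Assume $N\geq\sqrt n\log n$ and $k_{min}\geq2$. Since $N\leq4\mu|\Rr|/k_{min}$, the expected error is at most $\eps|\Rr|$ whenever
\[
k_{min}\geq\frac{C\mu\sqrt n}{\eps\,(p_{min}-q)} .
\]
For bounded $\mu$ and fixed $\eps$, this is the size condition of \cite{OH} up to a constant, although a node may lie in polynomially many clusters. With no condition on $\mu$, and $p_{min}-q$ constant, the error is $o(n^2)$ for any $t=o(\sqrt n)$ clusters.

\begin{cor}[Matrices of Low Max-Times Rank]\label{tropical}
Let $X\in[0,1]^{n\times n}$ satisfy $X_{uv}=\max_{i\leq t}x_{iu}y_{iv}$ for some nonnegative vectors $x_i,y_i$. From independent Bernoulli observations with means $X_{uv}$, and without knowing $t$, one can compute $\hat X$ in polynomial time with
\[
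\frac1{n^2}\,\E\sum_{u,v}|\hat X_{uv}-X_{uv}|\leq\frac{C\,t\log n}{\sqrt n}.
\]
\end{cor}

\begin{thm}[Main Result for Intelligent Approach]\label{intel}
In the overlapping cluster model, suppose that all clusters are uniform with density $p>q$, and that $np\geq\log n$. There is an absolute constant $C_0$ such that, for $\lambda=C_0\sqrt{np}$, the following holds with probability at least $1-1/n$. Problem (\ref{sdp}) has a minimizer, and every minimizer gives
\[
|\hat\Rr\,\triangle\,\Rr|\leq\frac{8\lambda N}{p-q}.
\]
\end{thm}

We turn to converse results. The first uses the following form of the planted clique hypothesis; see \cite{BHK} for evidence. Parameters that depend only on $n$ are given to all algorithms.

\medskip\noindent{\bf Planted clique hypothesis.} Let $k=o(\sqrt n)$. Under $H_0$ the graph is $G(n,1/2)$. Under $H_1$, each node also joins a set $\K$ independently with probability $k/n$, and $\K$ is made a clique. No randomized polynomial time test has both error probabilities tending to zero.

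\begin{thm}[Optimality]\label{converse}
Assume the planted clique hypothesis. Consider the overlapping cluster model with uniform clusters of density $3/4$ and $q=1/2$.
\begin{itemize}
\item[(a)] Let $\sqrt n\leq N\leq n^{3/2}$. No polynomial time algorithm has $\E|\hat\Rr\,\triangle\,\Rr|=o(\sqrt n\,N)$ uniformly over all families of total size at most $N$.
\item[(b)] No polynomial time algorithm has $\E|\hat\Rr\,\triangle\,\Rr|=o(n^{3/2})$ uniformly over all families with $t\leq2\log_2n$ and $k_{min}\geq n/3$.
\end{itemize}
\end{thm}

By thresholding, the same bounds apply to estimators of $P$. So at these densities (\ref{main1}) is optimal up to a constant for all $\sqrt n\log n\leq N\leq n^{3/2}$. For larger $N$ the rate exceeds the number of pairs. Part (b) shows that small clusters are not the only cause. With a few clusters of linear size, the rate is still optimal up to a logarithm. In particular, efficient exact recovery of $\Rr$ is impossible without an assumption on the overlaps.

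\medskip\noindent{\bf Remark:} The factor $\sqrt n$ is computational. There are at most $(n+1)^{2N}$ regions $\Rr'$ of total size at most $N$. Give each the score $\sum_{e\in\Rr'}(A_e-5/8)$. By Hoeffding's inequality, $\Rr'$ scores at least as much as $\Rr$ with probability at most $\exp(-|\Rr'\triangle\Rr|/32)$. So exhaustive search makes $O(N\log n)$ errors with high probability.

\medskip
For disjoint clusters, raising edge probabilities inside the clusters does no harm \cite{CSX}. The last result says that this fails under arbitrary overlaps. It rests on the usual hardness assumption for planted noisy XOR equations; see \cite{Ale,FPV}.

\medskip\noindent{\bf Noisy parity hypothesis.} Let $y\in\{0,1\}^T$ be uniform. A sample consists of $w$ independent uniform indices $i_1,\dots,i_w\in[T]$ and the sign $(-1)^{y(i_1)+\dots+y(i_w)}$, flipped with probability $1/4$. For every integer $c$ there is an odd $w\geq5$ such that no polynomial time algorithm, given $T^c$ samples, recovers $90\%$ of the bits of $y$ with probability at least $1/2$ for all large $T$.

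\begin{thm}[Extra Edges Can Hurt]\label{helpful}
Assume the noisy parity hypothesis. For every $\delta>0$ there is $\eps>0$ such that no polynomial time algorithm has $\E|\hat\Rr\,\triangle\,\Rr|\leq\eps n^2$ for all large $n$, all families with $t\leq n^\delta$ and $k_{min}\geq n/5$, and all $P$ with $P_e\geq0.55$ on $\Rr$ and $P_e=0.4$ off $\Rr$.
\end{thm}

If instead $P_e=0.55$ on $\Rr$, Corollary \ref{region} gives error $O(n^{3/2+\delta})$. Thus some rule for the probabilities inside $\Rr$, such as (\ref{Q}), is needed.

The proofs are in Sections \ref{proof1} to \ref{proof4}.

\section{Future Extensions and Conclusion}
\subsection{Future Extensions}
\subsubsection{Listing the clusters}
Our methods return $P$ and $\Rr$, and not a list of clusters. Even when $\Rr$ is known exactly, finding the fewest clusters that explain it is the edge clique cover problem, which is NP-hard \cite{KSW}. It would be useful to know the weakest conditions under which the clusters can be extracted from $\hP$.

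\subsubsection{Many large clusters}
Theorem \ref{converse} determines the rate as a function of $N$. As a function of $t$ alone, Corollary \ref{region} gives error $o(n^2)$ for $t=o(\sqrt n)$, while exhaustive search succeeds for $t=o(n/\log n)$. We do not know what polynomial time algorithms can do in between.

\subsubsection{Sharper and faster methods}
We do not know whether the logarithm in (\ref{main2}) is needed, and our lower bounds concern dense graphs only. The blind approach runs in polynomial time, but the degree of the polynomial is too high for large graphs.

\subsection{Final Comments}
The exponential rank noticed in \cite{OH} does not prevent efficient estimation. The error is governed by the total size of the clusters. One algorithm attains the optimal rate without knowing their number, sizes, densities or intersections.

\section{Proof of Theorem \ref{main}}\label{proof1}
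For $\phi\in\W$, let $D_\phi$ be the symmetric matrix with zero diagonal and entries
\[
(D_\phi)_e=\E\big[\phi(\hP_e)(P_e-\hP_e)\big].
\]
We first show that these matrices are small for every $P$. The clusters enter only in Section \ref{cert}.

\subsection{Analysis of one pass}
Fix one of the two passes. The history at a given step consists of the earlier pairs of this pass, their forecasts and their entries of $A$. We never condition on the other pass. Given the history, the next pair $e$ is uniform among the pairs not yet seen in this pass, and there are at least $m/2$ of them. So for nonnegative numbers $f_e$ determined by the history,
\begin{equation}\label{avg}
\E[f_e\mid\text{history}]\leq\frac2m\sum_{e'\in\Ee}f_{e'} .
\end{equation}
Given also $e$ and $\hP_e=s$, the entry $A_e$ is Bernoulli with mean $P_e$. Under this conditioning,
\begin{equation}\label{mom}
\E\,g_e=\phi(s)(P_e-s),\qquad \E\,g_e^2\leq P_e(1-2s)+s^2\leq\rho .
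\end{equation}
The last expression is affine in $P_e\in[0,\rho]$, and the bound holds at both endpoints because $0\leq s\leq\rho\leq1$.

\subsubsection{One step of a test}
Write $\Psi'$ for the value of a test after the current step.

\begin{lem}\label{step}
Every test satisfies $|\xi|\leq\Psi$ and $\E[\Psi'-\xi g_e\mid\text{\rm history}]\leq\Psi$.
\end{lem}
\begin{proof}
Write $g=g_e$. For an exponential test, $\|B_e\|\leq1$ gives $|\xi|\leq\Psi$. Since $\exp(x-x^2)\leq1+x$ for $|x|\leq1/2$, the Golden--Thompson inequality gives
\[
\Psi'\leq\tr\big(\exp(Y)\exp(\eta gB_e-\eta^2g^2B_e^2)\big)\leq\tr\big(\exp(Y)(I+\eta gB_e)\big)=\Psi+\xi g .
\]

Now consider a resolvent test. The first order condition for $z$ is $\rho\tr G^2=1$. Hence
\begin{equation}\label{traces}
\tr G^2=1/\rho,\qquad\tr G\leq\sqrt{n/\rho},\qquad\tr G^4\leq1/\rho^2 .
\end{equation}
For each pair $e=\{u,v\}$ define
\[
x_e=2\sqrt\rho\,(G^2)_{uv},\qquad y_e=4\sqrt\rho\,\big[(G^2)_{uu}G_{vv}+(G^2)_{vv}G_{uu}\big]\geq0 .
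\]
Suppose $e$ is not skipped. Then $G_{uu}\leq\sqrt{(G^2)_{uu}}\leq1/4$, and likewise for $v$. So $|x_e|\leq1/8$ and $y_e\leq1/8$, and in particular $|\xi|\leq\Psi$. The matrix $Z=G^{1/2}F_eG^{1/2}$ has norm at most $2\sqrt{G_{uu}G_{vv}}\leq1/2$. Therefore $zI-M-gF_e$ is positive definite. Using $(1-x)^{-1}\leq1+x+2x^2$ for $|x|\leq1/2$, we get
\[
(zI-M-gF_e)^{-1}=G^{1/2}(I-gZ)^{-1}G^{1/2}\preceq G+g\,GF_eG+2g^2\,GF_eGF_eG .
\]
We have $\tr(GF_eG)=2(G^2)_{uv}$ and
\[
\tr(GF_eGF_eG)=(G^2)_{uu}G_{vv}+(G^2)_{vv}G_{uu}+2(G^2)_{uv}G_{uv} .
\]
Since $G$ and $G^2$ are positive definite, the last term is at most the sum of the first two. Using the old $z$ in the minimum that defines $\Phi(M+gF_e)$ therefore gives
\[
\big(\Phi(M+gF_e)-\Phi(M)\big)/\sqrt\rho\leq gx_e+g^2y_e .
\]
Now apply $\exp(x)\leq1+x+x^2$ for $|x|\leq1$, together with $(gx_e+g^2y_e)^2\leq g^2(2x_e^2+y_e)$. This yields
\begin{equation}\label{resstep}
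\Psi'\leq \exp(-\gamma)\,\Psi\,\big(1+2g^2(y_e+x_e^2)\big)+\xi g .
\end{equation}
This also holds when $e$ is skipped, since then $\Psi'=\exp(-\gamma)\Psi$ and $\xi=0$. By (\ref{traces}),
\[
\sum_ey_e\leq4\sqrt\rho\,\tr G^2\tr G\leq\frac{4\sqrt n}\rho,\qquad\sum_ex_e^2\leq2\rho\tr G^4\leq\frac2\rho .
\]
By (\ref{avg}) and (\ref{mom}), the conditional mean of $2g^2(y_e+x_e^2)$ is at most $\frac2m(8\sqrt n+4)\leq\gamma$. The lemma follows from (\ref{resstep}) and $\exp(-\gamma)(1+\gamma)\leq1$.
\end{proof}

\subsubsection{All tests stay small}
Let $\Psi_{tot}$ be the sum of the values of all tests. Let $\Lambda=\log(1+\Psi_{tot})$ at the end of the pass.

\begin{lem}\label{total}
$\E\Lambda\leq C\log n$.
\end{lem}
\begin{proof}
The sum of $\xi g_e$ over all tests is $\Sigma(\hP_e)(A_e-\hP_e)$, and $|\Sigma(s)|\leq\Psi_{tot}$ for all $s$. We claim that, given the history and $e$,
\[
\E\big[\Sigma(\hP_e)(P_e-\hP_e)\big]\leq h\Psi_{tot}.
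\]
In the first case of the forecast rule, $\Sigma(h)\leq0$ and $P_e-h\geq-h$. In the second case the product is nonpositive. In the third case $\Sigma(\hP_e)$ has mean zero, so we may replace $P_e$ by $s$, and $|s-\hP_e|\leq h$. This proves the claim.

By Lemma \ref{step}, each step multiplies $\E\Psi_{tot}$ by at most $1+h$. The initial value is $O(n^3\log^2n)$, and $(1+h)^m\leq3$. Jensen's inequality completes the proof.
\end{proof}

\subsection{Spectral calibration}
\begin{thm}\label{calib}
For every $P$ with entries in $[0,\rho]$ and every $\phi\in\W$,
\[
\|D_\phi\|\leq C\sigma,\qquad|\su(D_\phi)|\leq C\sigma\sqrt n\log n .
\]
\end{thm}
\begin{proof}
Fix a pass, let sums over $e$ range over its pairs, and put $D=\E\sum_eg_eF_e$. By (\ref{mom}), $D_\phi$ is the sum of these matrices over the two passes. As $\W=-\W$, it suffices to bound $\lmax(D)$ and $\su(D)$ from above.

\smallskip\noindent{\bf The resolvent test.} At the end of the pass,
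\[
\lmax(M)\leq\Phi(M)\leq\sqrt\rho\,(\Lambda+26\sqrt n).
\]
By convexity and Lemma \ref{total}, $\lmax(\E M)\leq C\sqrt{\rho n}$. By (\ref{traces}), at most $16/\rho$ nodes are heavy at any time, and at most $16n/\rho$ pairs touch them. By (\ref{avg}), the expected number of skipped pairs is at most $32n/\rho$. The decision to skip $e$ is made before $A_e$ is read, so
\[
D-\E M=\E\sum_{e\text{ skipped}}\phi(\hP_e)(P_e-\hP_e)F_e .
\]
Each coefficient has absolute value at most $\rho$. So the Frobenius norm of the right side is at most $\rho\sqrt{64n/\rho}=8\sqrt{\rho n}$. Thus $\lmax(D)\leq C\sqrt{\rho n}$.

\smallskip\noindent{\bf The exponential tests.} At the end of the pass each of them has $Y\preceq\Lambda I$, that is,
\begin{equation}\label{expo}
\sum_eg_eB_e\preceq\eta\sum_eg_e^2B_e^2+\frac\Lambda\eta I .
\end{equation}
Let $\nu_u=\sum_{e\ni u}(A_e-\hP_e)^2$ and $\nu=\max_u\nu_u$. Apply (\ref{expo}) with weight $-1$, $\eta=1/2$ and $B_e=F_e^2$. It gives $\sum_{e\ni u}(\hP_e-A_e)\leq\nu_u/2+2\Lambda$. Therefore
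\[
\nu_u\leq\sum_{e\ni u}(A_e+\hP_e)\leq2\deg(u)+\nu_u/2+2\Lambda ,
\]
where $\deg(u)$ is the degree in the observed graph. Hence $\nu\leq4\max_u\deg(u)+4\Lambda$. Since $d\geq\log n$, the Chernoff bound and Lemma \ref{total} give $\E\nu\leq Cd$.

Now apply (\ref{expo}) with weight $\phi$, once with $B_e=F_e$ and once with $B_e=1$. For every available $\eta$,
\[
\lmax(D)\leq C\Big(\eta d+\frac{\log n}\eta\Big),\qquad\su(D)\leq C\Big(\eta nd+\frac{\log n}\eta\Big).
\]
Both $\sqrt{(\log n)/d}$ and $\sqrt{(\log n)/(nd)}$ lie in $[1/n,1]$, so each is within a factor $4$ of an available $\eta$. Thus $\lmax(D)\leq C\sqrt{d\log n}$ and $\su(D)\leq C\sqrt{nd\log n}$. Finally, $d\leq\rho n\log n$ implies $\sqrt{d\log n}\leq\sigma\log n$.
\end{proof}

\subsection{Constructing the certificate}\label{cert}
For each cluster we need an indicator that the forecast is below the probability contributed by that cluster. The next lemma provides one that is nearly uncorrelated with the residual.

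\begin{lem}\label{indicator}
For each cluster $\C_i$ there are functions $I^i_e:\Gamma\to\{0,1\}$, $e\in\Ee$, with the following properties.
\begin{itemize}
\item[(i)] For $e=\{u,v\}$, if $I^i_e(s)=1$ then $s<a_{iu}a_{iv}$, and if $I^i_e(s)=0$ then $s\geq a_{iu}a_{iv}-4h$.
\item[(ii)] $\E\sum_{e\in\Ee}(P_e-\hP_e)I^i_e(\hP_e)\leq C\sigma k_i\log n$. For a uniform cluster the bound is $C\sigma k_i$.
\end{itemize}
\end{lem}
\begin{proof}
For a uniform cluster let $\phi(s)=\one\{s<p_i\}$. On $\Gamma$ this function is either zero or a member of $\W$. Take $I^i_e(s)=\one\{e\subseteq\C_i\}\phi(s)$. Then (i) is clear. The left side of (ii) equals $\frac12\one_{\C_i}^TD_\phi\one_{\C_i}$, which is at most $C\sigma k_i$ by Theorem \ref{calib}.

In general, drop the index $i$ and let $S=\{u:a_u\geq h\}$, so that $|S|\leq k_i$. Define
\[
I_e(s)=\one\big\{u,v\in S\ \text{ and }\ \ell(s)-\ell(a_u)-\ell(a_v)\geq1\big\}.
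\]
If $I_e(s)=1$, then
\[
n^2\log\frac1{a_ua_v}\leq\ell(a_u)+\ell(a_v)\leq\ell(s)-1<n^2\log\frac1s ,
\]
so $s<a_ua_v$. Suppose $I_e(s)=0$. If an endpoint is outside $S$, then $a_ua_v<h\leq s$. Otherwise $n^2\log\frac1s\leq\ell(a_u)+\ell(a_v)\leq n^2\log\frac1{a_ua_v}+2$, so $a_ua_v\leq s\exp(2/n^2)\leq s+4h$. This proves (i).

For $u,v\in S$, the integer $y=\ell(s)-\ell(a_u)-\ell(a_v)$ lies in $[-2K,K]$. These integers are distinct modulo $b$. With $\omega=\exp(2\pi\sqrt{-1}/b)$, Fourier inversion gives
\[
\one\{y\geq1\}=\sum_{j=0}^{b-1}c_j\omega^{jy},\qquad c_j=\frac1b\sum_{x=1}^K\omega^{-jx}.
\]
Here $|c_0|\leq1$. For $j\neq0$, summing the geometric series gives
\[
|c_j|\leq\frac1{b\sin(\pi j/b)}\leq\frac1{2\min\{j,b-j\}} .
\]
So $\sum_j|c_j|\leq C\log n$. Define $z_j\in\mathbb C^n$ by $z_{ju}=\one\{u\in S\}\,\omega^{-j\ell(a_u)}$. Then for all $e$ and $s$,
\begin{equation}\label{fourier}
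I_e(s)=\sum_jc_j\,\omega^{j\ell(s)}z_{ju}z_{jv} .
\end{equation}
The real and imaginary parts $\phi_j,\psi_j$ of $s\mapsto\omega^{j\ell(s)}$ belong to $\W$. Hence the left side of (ii) equals
\[
\frac12\sum_jc_j\,z_j^T\big(D_{\phi_j}+\sqrt{-1}\,D_{\psi_j}\big)z_j .
\]
Since $\|z_j\|_2^2\leq k_i$, Theorem \ref{calib} bounds its absolute value by $C\sigma k_i\log n$.
\end{proof}

The certificate is
\[
H_e(s)=\one\{s<q\}+\sum_{i=1}^tI^i_e(s)-\frac12 .
\]
It counts the clusters under which the forecast is too low. We use only whether this count is zero, so the pattern of intersections plays no role.

\begin{lem}\label{sign}
If $Q_e\leq P_e$, then for all $s\in\Gamma$,
\[
(P_e-s)H_e(s)\geq\tfrac12|P_e-s|-(P_e-Q_e)-4h .
\]
\end{lem}
\begin{proof}
If some indicator in $H_e(s)$ equals $1$, then $H_e(s)\geq1/2$ and $s<Q_e\leq P_e$. The left side is then at least $\frac12|P_e-s|$. Otherwise $H_e(s)=-1/2$ and $s\geq Q_e-4h$. The left side then equals $\frac12|P_e-s|-(P_e-s)_+$, and $(P_e-s)_+\leq P_e-Q_e+4h$.
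\end{proof}

\subsection{Final step}
\begin{proof}[\bf Proof of Theorem \ref{main}]
Apply Lemma \ref{sign} with $s=\hP_e$, sum over $e$, and take expectations. Since $4hm\leq2$,
\[
\tfrac12\,\E|\hP-P|_1\leq|P-Q|_1+2+\E\sum_e(P_e-\hP_e)H_e(\hP_e).
\]
The terms $\one\{s<q\}$ and $-1/2$ of the certificate contribute at most $C\sigma\sqrt n\log n$, by the second bound of Theorem \ref{calib}. By Lemma \ref{indicator}, the clusters contribute at most $C\sigma N$ if they are uniform, and at most $C\sigma N\log n$ in general. As $\sigma\geq1$, this proves (\ref{main1}) and (\ref{main2}).

For (\ref{main3}), let $\phi(s)=\one\{s<p\}$. For $e\subseteq S$ we have $(p-\hP_e)_+\leq\phi(\hP_e)(P_e-\hP_e)$. So the left side of (\ref{main3}) is at most $\frac12\one_S^TD_\phi\one_S\leq C\sigma|S|$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{region}]
A misclassified pair has $|\hP_e-P_e|\geq(p_{min}-q)/2$. A missed pair of $\C_i$ has $p_i-\hP_e\geq(p_i-q)/2$. Apply (\ref{main1}) with $Q=P$, and (\ref{main3}) with $S=\C_i$.
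\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{tropical}]
Discard the zero terms, and rescale each pair $x_i,y_i$ so that their largest entries are equal. These entries are then at most $1$. View the observations as a bipartite graph on $2n$ nodes, with $P_e=0$ inside each side, and run the blind approach with $\rho=1$.

Put $a_i=(x_i,y_i)$ and $q=0$. Define $I^i_e$ as in Lemma \ref{indicator} for pairs across the sides, and as zero inside a side. The inequality of Lemma \ref{sign} then holds for every pair, with $Q=P$. In the proof of Lemma \ref{indicator}(ii), each form $\frac12z^TDz$ becomes $(z')^TDz''$, where $z'$ and $z''$ are the restrictions of $z$ to the two sides. This obeys the same bound. The proof of Theorem \ref{main}, with $N\leq2nt$, now gives total error at most $Ct\,n^{3/2}\log n$.
\end{proof}

\section{Proof of Theorem \ref{intel}}
\begin{proof}[\bf Proof of Theorem \ref{intel}]
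Let $W=A-P$. By \cite[Theorem 5.2]{LR}, if all $P_e\leq p$ and $np\geq\log n$, then $\|W\|\leq C_0\sqrt{np}$ with probability at least $1-1/n$. Assume this event. The objective of (\ref{sdp}) is $f_1(L)+f_2(L)$, where
\[
f_1(L)=\lambda\tr L-\tfrac12\tr(WL),\qquad f_2(L)=\sum_e\Big[(p-P_e)L_e+\frac{p-q}2(1-L_e)_+\Big].
\]
For feasible $L$ we have $\frac\lambda2\tr L\leq f_1(L)\leq2\lambda\tr L$ and $f_2(L)\geq0$. So a minimizer $\hat L$ exists.

On $\Rr$, the summand of $f_2$ is $\frac{p-q}2(1-L_e)_+$, which vanishes at $L^0$. Off $\Rr$ it is at least $\frac{p-q}2(1+L_e)$, and it equals $\frac{p-q}2$ at $L^0$. Since $L^0$ is feasible,
\[
\frac{p-q}2\Big[\sum_{e\in\Rr}(1-\hat L_e)_++\sum_{e\notin\Rr}\hat L_e\Big]\leq f_2(\hat L)-f_2(L^0)\leq f_1(L^0)\leq2\lambda N .
\]
Each pair of $\hat\Rr\,\triangle\,\Rr$ contributes at least $1/2$ to the bracket.
\end{proof}

\section{Proof of Theorem \ref{converse}}
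We hide the planted clique among $r-1$ further blocks that we generate ourselves. An estimator cannot tell which block is the unknown one, so on average only a $1/r$ share of its errors falls there. Below, ``with high probability'' means with probability $1-o(1)$.

\subsection{From estimation to testing}
Let $X$ be the adjacency matrix of a planted clique instance with $k\to\infty$. Let $\T$ contain each pair independently with probability $1/2$.

\begin{lem}\label{holdout}
Let $r=o(k^2)$. Suppose $\hat B\subseteq\Ee$ is computed in polynomial time from $\T$, the entries of $X$ on $\T$, and independent randomness. Suppose that under $H_1$ there is a set $B_1$ of pairs inside $\K$, independent of $\T$, such that with high probability
\begin{equation}\label{three}
|B_1|\geq k^2/20,\qquad|B_1\setminus\hat B|=o(k^2),\qquad|\hat B|\leq rk^2 .
\end{equation}
Then some polynomial time test has both error probabilities tending to zero.
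\end{lem}
\begin{proof}
Accept $H_1$ if $|\hat B|\leq rk^2$ and $\sum_{e\in\hat B\setminus\T}(X_e-\frac12)\geq k^2/200$. Put $\K=\emptyset$ under $H_0$. Given $\K$, $\T$ and $\hat B$, the entries $X_e$ with $e\notin\T$ and $e\not\subseteq\K$ are independent fair coins. When $|\hat B|\leq rk^2$, their contribution to the sum has mean zero and variance $o(k^4)$. By Chebyshev's inequality it is $o(k^2)$ with high probability. This settles $H_0$. Under $H_1$, with high probability the pairs inside $\K$ contribute at least
\[
\tfrac12\big(|B_1\setminus\T|-|B_1\setminus\hat B|\big)\geq\big(\tfrac1{80}-o(1)\big)k^2 .\qedhere
\]
\end{proof}

\subsection{Final step}
\begin{proof}[\bf Proof of Theorem \ref{converse}(a)]
Suppose an algorithm has expected error at most $\delta^6\sqrt n\,N$, where $\delta\to0$. We may assume $\delta\geq1/\log n$. Put $k=\delta\sqrt n$ and $r=\lceil\delta^3N/\sqrt n\rceil$. Then $r=o(k^2)$, $rk=o(N)$ and $rk^2=o(n^2)$.

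Draw $\C_2,\dots,\C_r$ independently, each containing each node with probability $k/n$. For $e\in\T$, set $A_e=1$ if $e$ lies in one of these sets, and $A_e=X_e$ otherwise. For $e\notin\T$, let $A_e$ be a fresh fair coin. Run the algorithm on $A$ and let $\hat B=\hat\Rr$.

Under $H_1$ put $\C_1=\K$. Given the clusters, $A$ follows the model with density $3/4$ and $q=1/2$. So the joint law of the clusters and $\hat B$ is invariant under permutations of the clusters. With high probability all clusters have size $(1+o(1))k$. In particular, the symmetric event $\Omega=\{\sum_j|\C_j|\leq N\}$ has probability $1-o(1)$. Also
\[
\E\big[|\hat B\,\triangle\,\Rr|\,\one_\Omega\big]\leq\delta^6\sqrt n\,N\leq\delta rk^2 .
\]
Let $B_j$ be the set of pairs that lie in $\C_j$ and in no other cluster. These are disjoint subsets of $\Rr$, so symmetry gives $\E[|B_1\setminus\hat B|\one_\Omega]\leq\delta k^2$. A pair of $\C_1$ lies in another cluster with probability at most $rk^2/n^2=o(1)$. Hence, with high probability, $|B_1|=(\frac12+o(1))k^2$ and $|\Rr|\leq(\frac12+o(1))rk^2$. Markov's inequality now gives (\ref{three}), and Lemma \ref{holdout} contradicts the hypothesis.
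\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{converse}(b)]
Suppose the expected error is at most $\delta^2n^{3/2}$, where $\delta\to0$ and $\delta\geq1/\log n$. Put
\[
k=\delta\sqrt n,\qquad r=\lfloor n/k\rfloor=o(k^2),\qquad\kappa=\frac{k}{n+(r-1)k}=(1+o(1))\frac k{2n}.
\]
Split the nodes into halves $U$ and $V$. Independently give each node at most one label from $\{2,\dots,r\}$, each label having probability $\kappa$. Under $H_1$, say that the nodes of $\K$ that received none of these have label $1$. This has probability $\frac kn(1-(r-1)\kappa)=\kappa$, so the $r$ labels are exchangeable. Let $B_j$ be the set of pairs between $U$ and $V$ whose endpoints both have label $j$.

Set $A_e=1$ for $e\notin\T$. For $e\in\T$, set
\begin{itemize}
\item $A_e=0$ if $e\in B_j$ for some $j\geq2$;
\item $A_e=1-X_e$ if $e$ joins $U$ to $V$ and neither endpoint has a label in $\{2,\dots,r\}$;
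\item $A_e$ equal to a fresh fair coin otherwise.
\end{itemize}
Under $H_1$ and given the labels, the entries of $A$ are independent. They have mean $1/2$ on $B=\bigcup_jB_j$ and mean $3/4$ on $\Rr=\Ee\setminus B$.

The region $\Rr$ is a union of a few large clusters. Encode the labels by distinct binary strings of length $\lceil\log_2r\rceil$. For each position and each bit $c$, form a cluster from the unlabeled nodes, the nodes of $U$ whose label has $c$ in that position, and the nodes of $V$ whose label has $1-c$ there. Add $U$ and $V$ as two more clusters. A pair is covered exactly when it is not in $B$. For large $n$ there are $2+2\lceil\log_2r\rceil\leq2\log_2n$ clusters. Let $\Omega$ be the event that at least $n/3$ nodes are unlabeled. It is symmetric in the labels, has probability $1-o(1)$, and implies $k_{min}\geq n/3$.

Let $\hat B=\Ee\setminus\hat\Rr$. Then $\E[|\hat B\,\triangle\,B|\one_\Omega]\leq\delta^2n^{3/2}\leq2\delta rk^2$, and by symmetry $\E[|B_1\setminus\hat B|\one_\Omega]\leq2\delta k^2$. With high probability every $B_j$ has size $(1+o(1))k^2/16$. So (\ref{three}) holds, and Lemma \ref{holdout} again gives a contradiction.
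\end{proof}

\section{Proof of Theorem \ref{helpful}}\label{proof4}
\begin{proof}[\bf Proof of Theorem \ref{helpful}]
Fix an integer $c>\max\{2,1/\delta\}$ and take $w$ from the hypothesis. Let $\eps=4^{-w}/240$ and $n=2T^c$. Split the nodes into halves $U$ and $V$.

\smallskip\noindent{\bf The graph.} Give each $u\in U$ a uniform list $x_u\in[T]^{2w}$, and each $v\in V$ a uniform $y_v\in\{0,1\}^T$. The clusters are $U$, $V$ and
\[
\C_i=\{u\in U:i\text{ occurs in }x_u\}\cup\{v\in V:y_v(i)=1\},\qquad i\in[T].
\]
For large $T$ there are at most $n^\delta$ of them. The event $\Omega$ that all have at least $n/5$ nodes has probability $1-o(1)$.

Join pairs inside $U$ or inside $V$ with probability $0.6$. For each $u\in U$ and $v\in V$, independently choose a uniform set $J$ of $w$ of the $2w$ positions. Let $\beta$ be the sign $(-1)^{\sum_{l\in J}y_v(x_{ul})}$, flipped with probability $1/4$. Join $u$ and $v$ with probability $0.6-0.4\beta$.

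Given all $x_u$ and $y_v$, the edges are independent. Let $j$ be the number of positions $l$ with $y_v(x_{ul})=1$, so that $\{u,v\}\in\Rr$ exactly when $j\geq1$. Then $P_{uv}=0.6-0.2\chi(j)$, where $\chi(j)=\E(-1)^{|J\cap[j]|}$. By symmetry we may fix $J$ and randomize the set of size $j$ instead. This shows that $\binom{2w}j\chi(j)$ is the coefficient of $z^j$ in $(1-z)^w(1+z)^w=(1-z^2)^w$. So $\chi(0)=1$, $\chi(2w)=-1$, and $\chi(j)=0$ for odd $j$. For the remaining $j$,
\[
|\chi(j)|=\binom w{j/2}\Big/\binom{2w}j\leq1\Big/\binom w{j/2}\leq\frac15 .
\]
Thus $P_e=0.4$ off $\Rr$ and $P_e\geq0.56$ on $\Rr$.

\smallskip\noindent{\bf The reduction.} Given $T^c$ samples with secret $y$, we can generate this graph with $y_{v_0}=y$ for one fixed $v_0\in V$. Assign one sample to each $u\in U$. Place its indices in a uniform set $J$ of positions of $x_u$, and fill the other positions uniformly. Then $x_u$ is uniform and independent of $J$, so the sign of the sample can serve as $\beta$ for the pair $\{u,v_0\}$. We generate everything else ourselves.

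Suppose an algorithm has expected error at most $\eps n^2$. The nodes of $V$ are exchangeable, and we may permute them at random before running it. So the number of misclassified pairs $\{u,v_0\}$ with $u\in U$, multiplied by $\one_\Omega$, has expectation at most $2\eps n$. This number is at most $8\eps n$ with probability at least $3/4-o(1)$.

Let $n_i$ count the nodes $u\in U$ with $x_{u1}=i$ and $\{u,v_0\}\notin\Rr$. If $y(i)=1$, then $n_i=0$. By the Chernoff bound, with high probability $n_i=(1+o(1))4^{-w}n/T$ for all $i$ with $y(i)=0$. Compute the same counts from $\hat\Rr$, and guess $y(i)=0$ when the count exceeds $4^{-w}n/(2T)$. Each wrong guess requires at least $4^{-w}n/(3T)$ misclassified pairs, and different $i$ use different pairs. So at most $24\eps4^wT=T/10$ guesses are wrong. This contradicts the hypothesis.
\end{proof}

\end{document}
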